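# Universal Bayesian Forecasting Obeys the Same Laws of Large Numbers as Lempel–Ziv

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defensive forecasting can enforce any continuous law of probability on every data sequence. We determine which laws of large numbers hold on every data sequence for Bayesian forecasting with a universal prior. For Cover's form of Solomonoff's prior, any universal machine and any finite set of labels, they are exactly the laws that hold for the Lempel–Ziv forecaster: every continuous test with finite memory has the same worst-case value against the two. For tests that look at one round at a time the answer is explicit. A joint distribution of forecasts and labels occurs in the limit if and only if the divergence of its calibration error is at most its distribution of forecasts. No lower semicomputable prior that is universal to within $o(n)$ bits obeys any further law of this kind.

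## 1 Introduction

Fix a finite set $Y$ of $K\ge2$ labels. Let $\Delta(Y)$ be the simplex of probability vectors on $Y$, each label being identified with a vertex. We study the following game, in which nothing is assumed about Reality.

> FOR $n=1,2,\dots$:
> Forecaster announces $p_n\in\Delta(Y)$.
> Reality announces $y_n\in Y$.

There are two general recipes for Forecaster. *Defensive forecasting* [23, 22] starts from a law of probability, such as

$$\lim_{n\to\infty}\frac1n\sum_{i=1}^n(y_i-p_i)=0,\tag{1}$$

and produces forecasts that satisfy it on every sequence. It requires only that the law be provable by a gambling strategy continuous in the forecast. *Bayesian forecasting* starts from hypotheses about Reality and mixes them. Its ideal form uses Solomonoff's universal prior [20], which takes in all computable hypotheses.

Vovk, Takemura and Shafer [23] describe the two recipes as dual. How much of the first does the second deliver? One might expect all of it. If the universal forecasts violated (1), slightly shifted forecasts would predict better, which seems to contradict universality. This argument fails because shifting the forecasts destroys the semicomputability of the prior. We find exactly which laws of large numbers survive.

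In §2 we state the results. The main one says that the universal Bayesian forecaster, which is not computable, obeys the same laws as a forecaster that counts phrases in the Lempel–Ziv parsing of the data. For laws concerning a single round, let $\sigma$ be a limiting distribution of the forecasts and $\rho$ the corresponding calibration error. Defensive forecasting guarantees $\rho=0$. Universal Bayesian forecasting guarantees

$$\operatorname{div}\rho\le\sigma$$

and nothing more.

In §3 we describe the laws obeyed by forecasts based on frequencies. In §4 we show that the universal forecaster obeys all of them, and in §5 that no semicomputable universal prior obeys any others. Examples are given in §6, and earlier work is discussed in §7.

## 2 Tests and forecasters

We write $\|\cdot\|$ for the $\ell_1$ norm. To *normalize* a nonnegative vector is to divide it by its norm; the zero vector is normalized to the uniform distribution. If $x'\neq0$, the normalizations of $x$ and $x'$ are at distance at most

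$$2\min\{1,\|x-x'\|/\|x'\|\}.\tag{2}$$

For strings, $a\sqsubseteq z$ means that $a$ is a prefix of $z$, and $z_{<i}$ is the prefix of length $i-1$.

### 2.1 Tests

A *test of order $k$* is a continuous function $f:(\Delta(Y)\times Y)^k\to\mathbb R$. Its *score* on a finite stretch of play is the sum of its values over all windows of $k$ consecutive rounds inside the stretch. Let $S_n(f)$ be the score on the first $n$ rounds. Regarding $f$ as a test of higher order changes scores by $O(1)$, so we treat all tests as one linear space with the supremum norm.

The *value* of $f$ against a forecasting strategy $\pi$ is

$$V_\pi(f):=\sup_{y\in Y^\infty}\limsup_{n\to\infty}\frac{S_n(f)}n .$$

We say that $\pi$ *obeys the law* $f$ if $V_\pi(f)\le0$.

This covers (1), calibration with continuous weights, and tests of serial correlation. It also covers gambling. Suppose Skeptic multiplies his capital on round $n$ by $1+s\cdot(y_n-p_n)>0$, where $s$ depends continuously on $p_n$ and the previous $k-1$ rounds. If $f$ is the logarithm of this factor, $V_\pi(f)$ is the highest exponential rate at which his capital can grow.

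We often use two facts about a test of order $k$ with $|f|\le1$. The second follows from uniform continuity.

- **(F1)** Cutting a stretch in two changes the total score by at most $k-1$.
- **(F2)** For every $\epsilon>0$ there is $C_\epsilon$ such that moving the forecasts in a stretch of $n$ rounds by a total distance $E$ changes its score by at most $\epsilon n+C_\epsilon E$.

### 2.2 Universal priors

A function is *enumerable* (lower semicomputable) if it is the limit of a nondecreasing computable sequence of rational-valued functions. We need one standard fact [16, §4.3]. There is an enumerable $m:Y^*\to(0,1]$ with $\sum_z m(z)\le1$ such that

$$\text{every enumerable }m'\ge0\text{ with }\textstyle\sum_z m'(z)<\infty\text{ satisfies }m\ge c\,m'\text{ for some }c>0.\tag{3}$$

For example, $m(z)$ can be the probability that a universal prefix machine with random input prints $z$ and halts. Fix any such $m$.

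A *semimeasure* is a function $Q:Y^*\to[0,\infty)$ with $Q(x)\ge\sum_yQ(xy)$. Its forecast after $x$ is the normalization of $(Q(xy))_{y\in Y}$. The *universal Bayesian forecaster* is given by

$$U(x):=\sum_{z\sqsupseteq x}m(z).$$

It puts the prior $m$ on the complete data string, and conditions on the labels seen and on there being another one. This is Cover's form [4] of Solomonoff's method.

An enumerable semimeasure $W$ with $0<W\le1$ is *nearly universal* if $W(x)\ge e^{-o(|x|)}m(x)$. Both $U$ and Levin's a priori semimeasure $M$ [25] are nearly universal. Their logarithms differ by $O(\log|x|)$.

### 2.3 The Lempel–Ziv forecaster

Parse the labels into *phrases*, each being the shortest nonempty string that is not an earlier phrase [24]. Phrases are distinct, so the first $n$ labels contain $O(n/\log n)$ of them. Let $N(a)$ be the number of completed phrases with prefix $a$. When the unfinished phrase is $v$, the forecaster LZ announces the normalization of $(N(vy)+1)_{y\in Y}$ (cf. [7]). Thus it runs Laplace's rule at each node of the parsing tree.

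### 2.4 Results

**Theorem 1.** *For every test $f$, $V_U(f)=V_{\rm LZ}(f)$.*

In particular, $V_U$ does not depend on the choice of $m$.

For a finite set $B$ and a function $G$ continuously differentiable near $\Delta(B)$, put

$$\hat G(P,b):=G(P)+\nabla G(P)\cdot(b-P).$$

Let $\mathcal L(B)$ be the set of probability measures $\mu$ on $\Delta(B)\times B$ such that

$$\int\hat G\,d\mu\ge0\quad\text{whenever }G\ge0\text{ on }\Delta(B).\tag{4}$$

By approximation, it is enough to check (4) for polynomials with rational coefficients.

**Theorem 2.** *Let $p_n$ be the forecasts of $U$. On every sequence, all weak limit points of the empirical distributions of $(p_n,y_n)$ belong to $\mathcal L(Y)$. Conversely, every $\mu\in\mathcal L(Y)$ is the limit of these distributions on some sequence.*

To read (4) geometrically, let $\sigma$ be the distribution of $p$ under $\mu$, and let $\rho(A):=\int_{p\in A}(y-p)\,d\mu$ be the calibration error. Then $\int\hat G\,d\mu=\int G\,d\sigma+\int\nabla G\cdot d\rho$. So (4) says that $\operatorname{div}\rho\le\sigma$, in the sense of distributions on the affine hull of the simplex.

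The last theorem shows that no change of prior helps, even at a cost of $o(n)$ bits.

**Theorem 3.** *Let $W$ be nearly universal. Then $V_W(f)\ge V_{\rm LZ}(f)$ for every test $f$. Moreover, let $\mu$ be a linear functional on a linear space $\mathcal F$ of tests, with $\mu\le V_{\rm LZ}$ on $\mathcal F$. Then there is one sequence on which the forecasts of $W$ satisfy $S_n(f)/n\to\mu(f)$ for all $f\in\mathcal F$.*

The three proofs are completed at the end of §5.

## 3 Forecasting by frequencies

### 3.1 Schedules

A *schedule* in a finite set $B$ is a right-continuous step function $w:[0,1)\to B$ with rational breakpoints. Let $Q_u(b)$ be the time it spends at $b$ before time $u$, and let $P_u:=Q_u/u$. Let $\mu_w$ be the distribution of $(P_u,w(u))$ for uniform $u$. It describes Laplace's rule on a long sequence shaped like $w$.

**Lemma 1.** *$\mathcal L(B)$ is the closed convex hull of the measures $\mu_w$.*

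**Proof.** Since $dP_u/du=(w(u)-P_u)/u$, we have

$$\frac{d}{du}\bigl(uG(P_u)\bigr)=\hat G(P_u,w(u)).\tag{5}$$

Hence $\int\hat G\,d\mu_w=G(P_1)\ge0$, and the hull lies in $\mathcal L(B)$.

Now let $\mu$ lie outside the hull. There is a continuous $\phi$ with $|\phi|\le1$, $\int\phi\,d\mu>0$, and $\int\phi\,d\mu_w\le0$ for all $w$. For $x\in(0,\infty)^B$ put

$$A(x):=\sup_w\int_0^{\|x\|}\phi(P_u,w(u))\,du,$$

where $w$ ranges over the step functions on $[0,\|x\|)$ that spend time $x_b$ at each $b$. The function $A$ is positively homogeneous. Rescaling time and approximating the breakpoints by rationals gives $-\|x\|\le A(x)\le0$. Appending steps to $w$ gives, for $x'\ge0$ and $h>0$,

$$A(x+x')\ge A(x)-\|x'\|,\qquad A(x+hb)\ge A(x)+\int_0^h\phi\Bigl(\frac{x+sb}{\|x\|+s},b\Bigr)ds.\tag{6}$$

In particular, $A(x)+\|x\|$ is monotone and homogeneous, so $A$ is continuous.

Let $\psi$ be a smooth probability density with compact support in $\{v\in(0,\infty)^B:\|v\|<\gamma\}$. The function $G(P):=-\int A(P+v)\psi(v)\,dv$ is smooth and nonnegative. By homogeneity,

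$$(1+h)\,G\Bigl(\frac{P+hb}{1+h}\Bigr)=-\int A(P+v+hb+hv)\,\psi(v)\,dv .$$

The derivative of the left side at $h=0$ is $\hat G(P,b)$. Applying (6) to the right side, we get

$$\hat G(P,b)\le\gamma-\int\phi\Bigl(\frac{P+v}{1+\|v\|},b\Bigr)\psi(v)\,dv .$$

As $\gamma\to0$ this bound tends to $-\phi(P,b)$ uniformly. So (4) fails for small $\gamma$. ∎

Fix a test $f$ of order $k$ with $|f|\le1$, and take $B=Y^\ell$. Each $P\in\Delta(B)$ assigns probabilities to prefixes and so makes forecasts for $\ell$ rounds. Let $F(P,b)$ be the score of $b\in B$ under these forecasts, and put

$$\Lambda_\ell:=\sup_w\int F\,d\mu_w .$$

The function $F$ is bounded, and it is continuous wherever $P(b)>0$. Since $P_u(b)<\eta$ implies $Q_u(b)<\eta$, the open set $\{(P,b):P(b)<\eta\}$ has $\mu_w$-measure at most $\eta|B|$. By Lemma 1 the same bound holds throughout $\mathcal L(B)$. Therefore

$$\text{for all }\mu\in\mathcal L(B),\quad F\text{ is continuous }\mu\text{-a.e. and }\int F\,d\mu\le\Lambda_\ell.\tag{7}$$

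### 3.2 The value against Lempel–Ziv

**Proposition 1.** *For every $\ell$, $|\ell V_{\rm LZ}(f)-\Lambda_\ell|\le k-1$. Hence $V_{\rm LZ}(f)=\lim_\ell\Lambda_\ell/\ell$, and $V_{\rm LZ}(f)=\Lambda_1$ when $k=1$.*

**Proof.** Suppose the first $n$ labels form $c=o(n)$ phrases, the last possibly unfinished. Cut each phrase into full blocks of length $\ell$ and a shorter remainder. For each $v$ whose length is a multiple of $\ell$, list in order of occurrence the $N_v$ full blocks that follow the prefix $v$ in a phrase. Let $w_v$ be the schedule that spends time $1/N_v$ on each in turn. Then $\sum_vN_v=n/\ell-o(n)$. We claim that, uniformly in the labels,

$$\Bigl|S_n(f)-\sum_vN_v\int F\,d\mu_{w_v}\Bigr|\le(k-1)\frac n\ell+o(n).\tag{8}$$

For $|a|<\ell$, let $n_{va}$ be the number of listed blocks after $v$ that begin with $a$. Let $s_{va}$ be the number of phrases that extend $va$ and are shorter than $|v|+\ell$. In the $j$th of these $n_{va}$ blocks, the LZ forecast at $va$ normalizes a vector of norm at least $j$. This vector is within $s_{va}+K+1$ of the vector $(N_vQ_u(ay))_y$ given by $w_v$ at any time $u$ in that block's interval. By (2), the two forecasts differ by at most $2\sqrt{(s_{va}+K+1)/j}$.

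At most $c+1$ strings $va$ occur, and $\sum s_{va}\le\ell c$, $\sum n_{va}\le n$. So the total discrepancy is at most

$$4\sum_{va}\sqrt{(s_{va}+K+1)\,n_{va}}=O(\sqrt{cn})=o(n).$$

The remainders have total length $o(n)$. Now (F1) and (F2) give (8), and with it $\ell V_{\rm LZ}(f)\le\Lambda_\ell+k-1$.

For the other inequality, fix a schedule $w$ in $Y^\ell$ and a string $x$ consisting of complete phrases. We extend $x$ by sending a large number of numbered particles down the tree $Y^*$, level by level, under two rules.

- If $N$ particles are to leave a node whose depth is a multiple of $\ell$, the $i$th of them is directed along the block $w((i-1)/N)$.
- At each nonempty node that is not a phrase of $x$, the lowest-numbered particle to arrive stops.

Every particle eventually stops. The stopping nodes, in the order of the particles, are the successive phrases of an extension of $x$.

The list defining $w_v$ is obtained from $(w((i-1)/N))_{i\le N}$ by deleting at most $K^\ell$ entries and prefixing at most $|x|$ entries. Hence, as $N_v\to\infty$, we have $w_v\to w$ in measure and $\int F\,d\mu_{w_v}\to\int F\,d\mu_w$, uniformly in $v$. For fixed $N_0$, the nodes with $N_v\le N_0$ account for $O(c)=o(n)$ blocks. So (8) gives

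$$\ell S_n(f)/n\ge\int F\,d\mu_w-(k-1)-o(1).$$

Repeating the extension indefinitely and taking the supremum over $w$ finishes the proof. ∎

## 4 Laws that the universal forecaster obeys

Think of the enumeration of $m$ as pouring mass onto the leaves of a tree. At each node the current forecast is a frequency, so by (5) inequality (4) holds on average over all the mass poured. We first show that it nearly holds along almost every individual path on which mass is poured.

Let $z:[0,T)\to B^h$ be a step function. Let $Q_u(v)$ be the time before $u$ during which $v\sqsubseteq z(\cdot)$, and let $P_u(v):=(Q_u(vb)/Q_u(v))_{b\in B}$. For a polynomial $G\ge0$ on $\Delta(B)$ put

$$X(u):=\sum_{i=1}^h\hat G\bigl(P_u(z_{<i}(u)),z_i(u)\bigr).$$

**Lemma 2.** *The set $\{u:X(u)\le-\epsilon h\}$ has measure at most $CT/(\epsilon^2\sqrt h)$, where $C$ depends only on $G$ and $B$.*

**Proof.** The value of $C$ may change from line to line. Put

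$$\xi_i(u):=\hat G\bigl(P_u(z_{<i}(u)),z_i(u)\bigr)-G\bigl(P_T(z_{<i}(u))\bigr).$$

Then $|\xi_i|\le C$ and $\sum_i\xi_i\le X$. By Chebyshev's inequality it suffices to show that $\int(\sum_i\xi_i)^2\,du\le CTh^{3/2}$.

For $|v|=j-1$, identity (5) at the node $v$ gives

$$H_v(u):=\int_0^u\xi_j(s)\,\mathbf 1_{v\sqsubseteq z(s)}\,ds=Q_u(v)\bigl(G(P_u(v))-G(P_T(v))\bigr).$$

Thus $H_v(0)=H_v(T)=0$ and $|H_v(u)|\le CQ_u(v)\|P_u(v)-P_T(v)\|$.

Let $i<j$ and $a:=v_{<i}$. Whenever $v\sqsubseteq z(u)$, the number $\xi_i(u)$ equals $\phi(u):=\hat G(P_u(a),v_i)-G(P_T(a))$. The function $\phi$ is constant during the first step of $z$ that passes through $a$, and we extend it by that constant to earlier times. It is then Lipschitz, with $|\phi'(u)|\le C\,\mathbf 1_{a\sqsubseteq z(u)}/Q_u(a)$. Integration by parts gives

$$\int\xi_i\xi_j\mathbf 1_{v\sqsubseteq z(u)}\,du=-\int H_v\,\phi'\,du .$$

Summing over $v$ and $j$,

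$$\sum_{j>i}\Bigl|\int\xi_i\xi_j\,du\Bigr|\le C\sum_{|a|=i-1}\int_{a\sqsubseteq z(u)}\ \sum_{v\sqsupseteq a,\,|v|<h}\frac{Q_u(v)}{Q_u(a)}\,\|P_u(v)-P_T(v)\|\,du.\tag{9}$$

The weights in the inner sum add up to at most $h$. By the Cauchy–Schwarz inequality, Pinsker's inequality and the chain rule for relative entropy, that sum is at most

$$\sqrt{2h\,{\rm KL}\bigl(Q_u(\cdot\mid a)\,\|\,Q_T(\cdot\mid a)\bigr)}\le\sqrt{2h\ln\frac{Q_T(a)}{Q_u(a)}} .$$

Here the conditional distributions are on the leaves, and the last step uses $Q_u\le Q_T$. Substituting $s=Q_u(a)/Q_T(a)$ bounds the integral in (9) by

$$Q_T(a)\sqrt{2h}\int_0^1\sqrt{\ln(1/s)}\,ds\le Q_T(a)\sqrt{2h}.$$

So (9) is at most $CT\sqrt h$. It remains to sum over $i$ and add the diagonal terms, which contribute at most $CTh$. ∎

Universality turns "almost every path" into "every path". Whenever some string violates the law, we force $m$ to double its mass there. Lemma 2 shows that we can always afford to do so, and the doubling cannot go on forever.

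**Proposition 2.** *$V_U(f)\le V_{\rm LZ}(f)$ for every test $f$. On every sequence, the limit points of the empirical distributions of $(p_n,y_n)$ under $U$ lie in $\mathcal L(Y)$.*

**Proof.** Fix $\ell$. Let $B:=Y^\ell$ and $B':=(Y\cup\{\#\})^\ell$, where $\#$ is a new symbol. Padding strings with $\#\#\cdots$ turns a finite measure $\nu$ on $Y^*$ into a measure on sequences of blocks from $B'$. Let $P^\nu(v)\in\Delta(B')$ be its conditional distribution of the block following $v$.

Fix a rational polynomial $G\ge0$ on $\Delta(B')$ and a rational $\epsilon>0$. For $z\in B^h$ with $\nu(z)>0$, put

$$X(\nu,z):=\sum_{i=1}^h\hat G(P^\nu(z_{<i}),z_i).$$

Let $m_t\uparrow m$ be computable, rational and finitely supported. For each $h=j^6$, run the following procedure, starting from a $t$ at which $m_t>0$ on $B^h$.

> **Doubling Procedure**
>
> REPEAT:
> 1. Increase $t$ until some $z\in B^h$ has $X(m_t,z)<-2\epsilon h$.
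> 2. Record the pair $(z,\delta)$, where $\delta:=m_t(z)$.
> 3. Increase $t$ until $m_t(z)\ge2\delta$.

*The recorded mass is small.* Consider any finite initial list of records $(z^r,\delta_r)$, made at times $t_r$. Step 3 ensures that $m_{t_{r+1}}\ge m_{t_r}+\delta_r\mathbf 1_{z^r}$. So we can form a step function with values in $(B')^h$ that pours the padded mass in the following order: $m_{t_1}$, then $\delta_1$ at $z^1$, then the rest of $m_{t_2}$, then $\delta_2$ at $z^2$, and so on, up to the last $\delta_r$. Its duration is at most $2$.

Let $Q$ be the mass present just before a recorded $\delta$ is poured at $z$. Then $\delta\le Q(z)$. While $\delta$ is being poured, the forecast at $v=z_{<i}$ moves by at most

$$2\delta\,\frac{Q(v)-Q(vz_i)}{Q(v)^2}\le2\delta\Bigl(\frac1{Q(vz_i)}-\frac1{Q(v)}\Bigr).$$

These bounds add up to at most $2$. Since $\hat G$ is Lipschitz, $X$ changes by $O(1)$. For large $j$ it therefore stays below $-\epsilon h$ while $\delta$ is poured. By Lemma 2, the recorded numbers $\delta$ add up to $O(j^{-3})$.

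*Step 3 always ends.* For large $j$ and $z\in B^{j^6}$, let $m'(z)$ be $j$ times the sum of the numbers recorded with $z$. Put $m':=0$ elsewhere. Then $m'$ is enumerable and has a finite sum. By (3), every record satisfies $m(z)\ge cj\delta$, which exceeds $2\delta$ once $j$ is large.

*The procedure remains in step 1.* Each pass doubles $m_t$ at one of finitely many strings, so there are finitely many passes. Hence, for large $j$, the procedure eventually stays in step 1 forever. Letting $t\to\infty$ gives $X(m,z)\ge-2\epsilon h$ for all $z\in B^h$.

Now take any sequence of labels, with blocks $b_1,b_2,\dots\in B$, and put $P_i:=P^m(b_1\cdots b_{i-1})$. Since $(j+1)^6/j^6\to1$, and $G$ and $\epsilon$ were arbitrary, every limit point $\mu$ of the empirical distributions of $(P_i,b_i)$ lies in $\mathcal L(B')$.

For $G(P):=P(B'\setminus B)^2$ and $b\in B$ we have $\hat G(P,b)=-G(P)$. So (4) forces $P\in\Delta(B)$ $\mu$-almost surely. Every nonnegative polynomial on $\Delta(B)$ extends to one on $\Delta(B')$, by composing it with a linear retraction onto that face. Hence $\mu\in\mathcal L(B)$. For $\ell=1$ this is the second assertion, because $\|p_i-P_i\|\le2P_i(\#)$.

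Finally, let $f$ have order $k$ and $|f|\le1$. Extend $F$ to $\Delta(B')\times B$ by normalizing each one-step forecast over $Y$. It is still continuous wherever $P(b)>0$, and $F(P_i,b_i)$ is the score of the $i$th block under $U$. By (7) and (F1), $\ell V_U(f)\le\Lambda_\ell+k-1$. Let $\ell\to\infty$ and apply Proposition 1. ∎

## 5 Laws that no universal prior obeys

We now make an arbitrary nearly universal $W$ imitate a schedule. The difficulty is that we control only a vanishing share of $W$, and the rest may be placed so as to cancel what we do. Let $0$ and $1$ denote two distinct labels.

### 5.1 A robust schedule

**Lemma 3.** *Let $f$ have order $k$, $|f|\le1$, and $\beta<V_{\rm LZ}(f)$. There are an integer $D$, distinct strings $z_1,\dots,z_J\in Y^D$ beginning with $0$, positive rationals $\lambda_1,\dots,\lambda_J$ with sum $1$, and numbers $g_j\ge-D$ with $g_J=-D$, that have the following properties. Put $u_j:=\lambda_1+\dots+\lambda_j$ and $\gamma:=\min_j\lambda_j$.*

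1. *If a semimeasure $Q$ has $Q(z_i)\ge\lambda_i$ for all $i<j$ and $Q(0)\le u_j+\gamma$, then the score of $z_j$ under $Q$ is at least $g_j$.*
2. $\sum_j\lambda_jg_j>\beta D+k-1$.

**Proof.** By Proposition 1 there are $\ell$ and a schedule $w$ in $Y^\ell$, with $r$ steps say, such that

$$\alpha:=\int F\,d\mu_w-(k-1)>\beta\ell .$$

Write $Q^w_u$ for its occupation times, and put $\tau(u):=Q^w_u(w(u))/Q^w_1(w(u))$. On each level set of $w$, the map $\tau$ is an increasing bijection onto $[0,1)$ with constant slope. For a large integer $d$, consider the schedule

$$z(u):=w(u)\,w(\tau u)\cdots w(\tau^{d-1}u)\in Y^{\ell d}.$$

Let $Q_u(a)$ be the time before $u$ during which $a\sqsubseteq z(\cdot)$.

Let $v$ consist of $i$ blocks, with $I_v:=\{u:v\sqsubseteq z(u)\}$ nonempty. By induction, $\tau^i$ maps $I_v$ increasingly onto $[0,1)$ with constant slope. This has two consequences.

First, for $u\in I_v$, the forecasts of $Q_u$ in block $i+1$ are those of $Q^w_{\tau^iu}$. Since $\tau^iu$ is uniform, (F1) shows that the mean score of $z(u)$ under $Q_u$ is at least $d\alpha$.

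Second, each $I_{vb}$ is the intersection of $I_v$ with a union of at most $r$ intervals. So each level set of $z(\cdot)$ consists of at most $rd$ intervals.

Cut each level set further, at the $d-1$ points that divide it into parts of equal measure. List all the resulting intervals from left to right, and let $\lambda_j$ be their lengths. Let $z_j$ consist of $0$, the value of $z(\cdot)$ on the $j$th interval, and a suffix of fixed length $O(\log d)$ that distinguishes intervals with the same value. Thus $D=\ell d+O(\log d)$. For $j<J$, let $g_j$ be the infimum of the scores in property 1, and put $g_J:=-D$. Property 1 now holds.

Let $Q$ be as in property 1, and let $u$ lie in the $j$th interval. For $|a|\le\ell d$ we have $Q(0a)\ge Q_{u_{j-1}}(a)$, where $u_0:=0$. The total excess over all $a$ of one length is at most $\lambda_j+\gamma\le2\lambda_j$. So, for a proper prefix $a$ of $z(u)$,

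$$\sum_y|Q(0ay)-Q_u(ay)|\le3\lambda_j\le3Q_1(a)/d .$$

By (2), the forecasts of $Q$ at $0a$ and of $Q_u$ at $a$ differ by at most $\min\{2,6/(ds)\}$, where $s:=Q_u(a)/Q_1(a)$. For prefixes of any fixed length, $s$ is uniform when $u$ is, so the mean of this bound tends to $0$ as $d\to\infty$.

The added symbols change the score by $O(\log d)$, and the choice of $g_J$ costs at most $2D\lambda_J=O(1)$. Hence (F2) gives $\sum_j\lambda_jg_j\ge d\alpha-o(d)$. Property 2 follows for large $d$. ∎

### 5.2 Forcing the prior to follow it

If $W$ follows the schedule, we need to pay only for the exponentially rare strings with a low score. If it departs from the schedule, it has supplied part of the mass we want at its own expense. Either way we save a constant factor every $D$ levels.

**Proposition 3.** *Let $W$ be nearly universal, $f$ a test, $\beta<V_{\rm LZ}(f)$, and $\eta>0$. Every sufficiently long string $x$ has a continuation $z$ with $\eta|x|\le|z|\le2\eta|x|$ whose score under $W$, after $x$, is at least $\beta|z|$.*

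**Proof.** The value $V_{\rm LZ}$ is positively homogeneous and $1$-Lipschitz in $f$. So we may assume that $\beta$ is rational, $|f|\le1$, and $f$ is a rational polynomial in the forecasts for each choice of labels. Fix the data of Lemma 3. Let $W_t\uparrow W$ be computable rational semimeasures. They are obtained from finitely supported lower approximations by raising each node to at least the sum of its children.

For a string $x$, an integer $H\ge1$ and a rational $T>0$, we run ${\rm Raise}(x,T,H)$, defined below. The run has a single clock $t$, which advances only during waits. Calls with $T=0$ are skipped.

> **Procedure** ${\rm Raise}(v,T,h)$
>
> IF $h=0$:
> 1. Wait until the part of $v$ after $x$ has score below $\beta DH$ under $W_t$.
> 2. Record $(v,T)$.
> 3. Wait until $W_t(v)\ge T$.
>
> IF $h>0$, FOR $j=1,\dots,J$:
> 1. Call ${\rm Raise}(vz_j,\lambda_jT,h-1)$.
> 2. If $j<J$ and $W_t(v0)>(u_j+\gamma)T$, call ${\rm Raise}(v1^D,(1-u_j-\gamma)T,h-1)$ and leave the loop.

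By induction and the semimeasure inequality, $W_t(v)\ge T$ whenever a call returns.

Put $c_j:=\beta D+k-1-g_j$. Then $c_j\le c_J$ for all $j$, and $\sum_j\lambda_jc_j<0$. Hence there are $\kappa>0$ and a rational $\theta\in(0,1)$ such that

$$\sum_j\lambda_je^{\kappa c_j}\le\theta,\qquad(1-\gamma)e^{\kappa c_J}\le\theta.\tag{10}$$

We claim that every call ${\rm Raise}(v,T,h)$, whether or not it returns, satisfies

$$\sum T'\,e^{\kappa(\beta Dh-S)}\le\theta^hT.\tag{11}$$

The sum is over the records $(v',T')$ made during the call. The number $S$ is the score of the part of $v'$ after $v$, under the $W_t$ current at the time of the record.

For $h=0$ this is clear. Let $h>0$. A string of length $D$ has score at least $-D$. So, by (F1) and induction, any subcall with target $T''$ contributes at most $e^{\kappa c_J}\theta^{h-1}T''$ to the sum. Let $j$ be the last index reached by the loop.

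- If $j<J$, the targets of all subcalls add up to at most $(1-\gamma)T$, because $u_j\le1-\lambda_J\le1-\gamma$. The second inequality in (10) gives (11).
- If $j=J$, the loop was not left after any $i<J$. Since $W_t$ is nondecreasing, $W_t(v0)\le(u_i+\gamma)T$ throughout the $i$th subcall. The earlier subcalls have returned, so Lemma 3 applies to $Q:=W_t(v\,\cdot)/T$. The $i$th subcall therefore contributes at most $e^{\kappa c_i}\theta^{h-1}\lambda_iT$. This also holds for $i=J$, and the first inequality in (10) gives (11).

For the outermost call, every record has $S<\beta DH$. So the recorded numbers add up to at most $\theta^HT$.

Now run ${\rm Raise}(x,2^{2-i},H)$ for all $x$, all $H\ge1$ and all integers $i$ with $W(x)>2^{-i}$. These triples can be enumerated. For each record $(v,T')$ in such a run, add

$$\frac{\theta^{-H}\,T'}{(|x|+1)^2H^2}$$

to $m'(v)$. For fixed $x$ and $H$, the targets $2^{2-i}$ add up to at most $8W(x)$. Also $\sum_{|x|=n}W(x)\le1$ for each $n$. Thus $m'$ is enumerable and has a finite sum. By (3) and near universality, every record satisfies

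$$W(v)\ge c\,e^{-o(|x|+DH)}\,\frac{\theta^{-H}\,T'}{(|x|+1)^2H^2}.$$

Take $H:=\lceil\eta|x|/D\rceil$. For long $x$ the right side exceeds $T'$, so every wait that follows a record ends.

Take also the least $i$ with $W(x)>2^{-i}$. Then $W(x)<2^{2-i}$, so this run cannot return. It has finitely many calls, so it waits forever for the score of some $v=xz$, with $|z|=DH$, to fall below $\beta DH$. Since $W>0$, the forecasts of $W_t$ converge to those of $W$. The score of $z$ under $W$ is therefore at least $\beta|z|$. ∎

### 5.3 Proofs of the theorems

**Proof of Theorem 3.** Apply Proposition 3 repeatedly with $\eta=1$. By (F1), this gives a sequence with $S_n(f)\ge\beta n-O(\log n)$ at the end of each continuation. Hence $V_W(f)\ge V_{\rm LZ}(f)$.

For the second assertion we use Blackwell's argument [3]. Since $\mu(\pm f)\le V_{\rm LZ}(\pm f)$, we have $|\mu(f)|\le\sup|f|$. Let $f_1,f_2,\dots$ be dense in the unit ball of $\mathcal F$, and put

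$$A_n:=\Bigl(2^{-i-1}\bigl(S_n(f_i)-n\mu(f_i)\bigr)\Bigr)_{i\ge1}\in\ell_2 .$$

One round moves $A_n$ by at most $1$.

Given $\eta>0$, choose $I$ with $2^{-I}\le\eta/2$. The tests $-\sum_{i\le I}2^{-i-1}e_if_i$ with $\|e\|_2\le1$ form a compact set, on which $V_{\rm LZ}\ge\mu$. Apply Proposition 3 to a fine finite net of this set. We find that, for all large $n$ and all such $e$, every string of length $n$ can be extended to a length $n'$ with

$$\eta n\le n'-n\le2\eta n,\qquad\langle e,A_{n'}-A_n\rangle\le\eta(n'-n).$$

Taking $e:=A_n/n$ gives

$$\|A_{n'}\|_2^2\le\|A_n\|_2^2+2\eta n(n'-n)+(n'-n)^2\le\|A_n\|_2^2+2\eta\,(n'^2-n^2).$$

Iterate this while letting $\eta\to0$ slowly enough. Then $\|A_n\|_2=o(n)$ at the ends of the continuations. Since $n'/n\to1$, the same holds for all $n$. So $S_n(f_i)/n\to\mu(f_i)$ for each $i$, and the assertion follows by density. ∎

**Proof of Theorem 1.** Combine Proposition 2 with Theorem 3 for $W=U$. ∎

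**Proof of Theorem 2.** The first assertion is in Proposition 2. If $\mu\in\mathcal L(Y)$, then (7) and Proposition 1 give $\int f\,d\mu\le V_{\rm LZ}(f)$ for all tests of order $1$. Apply Theorem 3 to the space of these tests. ∎

## 6 Examples

When $Y=\{0,1\}$, we write $p_n$ for the forecast probability of $1$.

### 6.1 Unbiasedness in the large

Let $w$ be $0$ on $[0,1/2)$ and $1$ on $[1/2,1)$. The forecast at time $u$ is $(1-1/(2u))^+$, and $\int(y-p)\,d\mu_w=\frac12\ln2$. So every nearly universal prior has a sequence on which the average in (1) converges to $\frac12\ln2$. On that sequence, the simplest gambling strategy of [23], which stakes a small constant fraction of its capital on $1$, grows exponentially.

### 6.2 Overconfidence

Take $G(p)=\|p-c\|_2^2$ with $c\in\Delta(Y)$. Then (4) reads

$$\int(p-c)\cdot(y-c)\,d\mu\ge\frac12\int\|p-c\|_2^2\,d\mu .$$

Let $c$ be the mean forecast. The inequality says that, unless the forecasts are constant, the regression slope of the labels on the forecasts is at least $1/2$. Calibration would make this slope $1$. Thus $U$ can exaggerate, but on no sequence by more than a factor of two. The factor two is attained by the average of the measure in §6.1 and its mirror image.

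### 6.3 Circulating errors

For two labels, $\operatorname{div}\rho=0$ forces $\rho=0$. For three labels it does not. Consider the triangle with vertices $(4,2,1)/7$, $(2,1,4)/7$ and $(1,4,2)/7$, of the kind that appears in Shapley's example [19]. Its sides point at the third, second and first label in turn, so it carries a periodic motion $\dot p=y-p$.

Let $\mu$ be the time average of this motion. Then $\int\nabla G(p)\cdot(y-p)\,d\mu=0$ for all $G$, so $\mu\in\mathcal L(Y)$. On a sequence realizing $\mu$, the forecasts satisfy (1) and pass every other test of this gradient form. Yet, in the limit, the forecast determines the label while giving it probability at most $4/7$.

### 6.4 Forecasts that spell out the future

Let $y_1,y_2,\dots$ be fair coin tosses, and put

$$u_n:=\sum_{i\ge0}2^{-i-1}y_{n+i},\qquad p_n:=\Bigl(1-\frac1{2u_n}\Bigr)^+.\tag{12}$$

Let $\mu(f)$ be the expectation of a test $f$ under this stationary process. The schedule that runs through $\{0,1\}^\ell$ in lexicographic order at constant speed produces exactly its first $\ell$ rounds. So $\Lambda_\ell\ge(\ell-k+1)\mu(f)$, and hence $\mu\le V_{\rm LZ}$.

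By Theorem 3, every nearly universal prior has a normal sequence on which its forecasts satisfy (12) with average error tending to $0$. On all but a vanishing fraction of the rounds with $y_n=1$, the binary digits of $1/(2-2p_n)$ give the next $k$ labels, for any fixed $k$. Nevertheless, the mean logarithmic loss under (12) is $\ln2$, the same as for the constant forecast $1/2$.

The construction of Oakes and Dawid [18, 5] also makes the label a function of the forecast. That function is discontinuous, and [23] explains why an observer with finite precision may see nothing wrong. Here the failure is visible at finite precision.

### 6.5 Levin's semimeasure

Theorem 3 applies to every version of $M$, but the equality in Theorem 1 does not. Hutter and Muchnik [10] construct a Martin-Löf random sequence $\alpha$ with $M(\alpha_1\cdots\alpha_n)\le2^{-n}$ that is the limit of a lexicographically nondecreasing computable sequence. Let $\nu(x):=2^{-|x|}$ if $x\le\alpha_1\cdots\alpha_{|x|}$ lexicographically, and $\nu(x):=0$ otherwise. For rational $\delta\in(0,1)$, the function $(1-\delta)\nu+\delta M$ is again a universal enumerable semimeasure.

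Along $\alpha$, its pairs $(p_n,y_n)$ are within $O(\delta)$ of $(0,0)$ or $(1/2,1)$, each with frequency $1/2$. For $G(p)=p^2(0.6-p)^2$ we have $\hat G(0,0)=0$ and $\hat G(1/2,1)<0$. So (4) fails for small $\delta$. Thus $M$ never obeys more laws than $U$, and it can obey fewer.

## 7 Related work and directions of further research

Levin [15] used a fixed-point argument to obtain a neutral measure, relative to which every sequence is random. Gács [9] showed that, on the compactified natural numbers, no neutral measure is semicomputable. Kakade and Foster [11] and the papers on defensive forecasting [23, 22, 21] use a fixed point on each round to pass continuous tests. Kusum [12] proves unbiasedness and a weighted form of calibration on every sequence for a Solomonoff mixture equipped with a reflective oracle, which is itself obtained from a fixed-point theorem. Theorem 3 shows that an enumerable universal mixture cannot have these properties.

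The failure of every deterministic forecaster against discontinuous tests is due to Oakes and Dawid [18, 5]; see also Belot [2].

The closest work on universal priors concerns convergence on individual sequences. Hutter and Muchnik [10] found a universal semimeasure whose forecasts fail to converge on a Martin-Löf random sequence. The idea of enumerating mass in lexicographic order, which is the simplest schedule, is theirs. Lattimore and Hutter [13] extended non-convergence to all universal mixtures. On the positive side, Lattimore, Hutter and Gavane [14] showed that the normalized $M$ learns deterministic computable patterns in otherwise arbitrary sequences, and Bauwens and Kuznetsov [1] studied the total error of this learning.

The recursive requests in §5.2 are in the tradition of the games of Gács [8] and Day [6], which were designed for a different problem. For convex $G$, identity (5) is the familiar fact that continuous-time fictitious play has no regret [17].

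Three questions remain open.

- Which laws hold for every version of Levin's $M$? By §6.5 they form a proper subset of the laws found here.
- How fast does $U$ approach (4) on the worst sequence? Our results concern averages and say nothing about finer laws, such as the law of the iterated logarithm.
- How many bits per round must an enumerable prior give up in order to be calibrated on every sequence? Theorem 3 shows that a total of $o(n)$ is not enough.
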